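\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\List}{\operatorname{List}}
\newcommand{\one}{\mathbf 1}
\newcommand{\topic}[1]{\medskip\noindent$\star$ \underline{\emph{#1}:}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}

\title{Deep ReLU networks -- list injectivity capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic attaches two injectivity capacities to a deep ReLU network with $n$ inputs. The \emph{weak} one requires every input to activate $n$ output neurons, and the \emph{strong} one requires $2n$. We ask what happens between them: \emph{how many inputs can share an output?} We prove that, for almost all weights, a network that keeps $k>n$ neurons active in every layer is at most $\lceil n/(k-n)\rceil$-to-one. The bound is sharp and does not depend on the depth, so the ambiguities of different layers do not multiply. It follows that the output expansion needed to determine every input up to a list of $L$ candidates is at least the weak capacity and at most $1+1/L$ times the weak capacity. We then show that Gaussian networks with many wide hidden layers attain the upper bound for every $L$: their \emph{list injectivity capacity} tends to exactly $2+2/L$. Thus there are infinitely many phase transitions between weak and strong injectivity. Away from the transitions, the largest number of preimages at output expansion $\alpha>2$ is exactly $\lceil 2/(\alpha-2)\rceil$ with high probability.

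\bigskip\noindent{\bf Index Terms: Injectivity; Deep ReLU networks; List recovery; Transversality}.

\section{Introduction}

A neural network used as a generative prior in an inverse problem \cite{Bora} should have an output that determines its input. Much work has therefore gone into finding how wide a ReLU network must be in order to be injective \cite{Put,Pal,Mai,Sto1,Sto2,Xie}. For a single layer this is an all-or-nothing matter. The preimage of an output is convex, so it is a point or a continuum.

A deep network can also fail in a milder way, by sending a few isolated inputs to the same output. Such a failure is often harmless, because a few bits of side information identify the right input. One might expect the number of candidates to grow exponentially with depth, since each layer can fold what earlier layers have already folded \cite{Mon}. We show that a small surplus of active neurons prevents this, and we determine the trade-off between the surplus and the number of candidates.

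\section{Mathematical preliminaries, related work, and contributions}

Let $m_0=n$ and $A^{(i)}\in\R^{m_i\times m_{i-1}}$ for $1\le i\le l$. The network is defined by
\[
f_0(x)=x,\qquad f_i(x)=\max\big(A^{(i)}f_{i-1}(x),0\big).
\]
Write $S_i(x)$ for the support of $f_i(x)$ and $D_S$ for the diagonal projection onto the coordinates in $S$. Then $f_i(x)=J^{(i)}(x)x$, where
\[
J^{(0)}(x)=I,\qquad J^{(i)}(x)=D_{S_i(x)}A^{(i)}J^{(i-1)}(x).
\]
We study the relation between the \emph{minimal activity} of the layers and the \emph{list size} of the network,
\[
k_i\triangleq\min_{x\ne0}\|f_i(x)\|_0,\qquad \List(f_l)\triangleq\sup_y\,\#f_l^{-1}(y).
\]
Injectivity means $\List(f_l)=1$. Unmarked norms are Euclidean or operator norms.

We call the weights \emph{generic} if they are not a zero of any nonzero polynomial with integer coefficients. Weights with a joint density are almost surely generic. A matrix whose entries are integer polynomials in the weights attains its largest possible rank at all generic weights.

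Capacities refer to the \emph{proportional Gaussian regime}. The weights are iid standard normals, $m_i=\lceil\alpha_in\rceil$, the depth and the expansions $\alpha_i$ are fixed, and $n\to\infty$. We write whp for ``with probability tending to one''. As in \cite{Sto2}, the sequence $\alpha_{1:l-1}=(\alpha_1,\dots,\alpha_{l-1})$ is \emph{injectively admissible} if $f_{l-1}$ is injective whp. Set
\begin{align}
\textbf{\emph{Perceptron capacity at level $\kappa$:}}&& c_\kappa(\alpha_{1:l-1})&\triangleq\inf\{\alpha_l:\ k_l\ge\kappa n\text{ whp}\},\\
\textbf{\emph{List injectivity capacity:}}&& \alpha^{(L)}(\alpha_{1:l-1})&\triangleq\inf\{\alpha_l:\ \List(f_l)\le L\text{ whp}\}.
\end{align}
Both defining properties are preserved when output neurons are added. The $l$-extended $\ell_0$ spherical perceptrons of \cite{Sto2} have capacities $c_1$ (weak) and $c_2$ (strong), and $\alpha^{(1)}$ is the injectivity capacity.

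\subsection{Related prior work}

\topic{Single layer injectivity} For one Gaussian layer, injectivity is equivalent to $k_1\ge n$ \cite{Put,Pal,Mai}. The capacity, approximately $6.698$, was predicted by the replica method \cite{Mai} and by lifted random duality theory (RDT) \cite{Sto1}. Xie \cite{Xie} recently proved a sharp threshold and a variational formula for it. By convexity of preimages, all the $\alpha^{(L)}$ coincide for one layer.

\topic{Deep networks} Our starting point is Stojnic's paper \cite{Sto2}, which introduces the levels $n$ and $2n$ and bounds $c_1$ and $c_2$ from above by RDT. Sufficient widths for injectivity at any depth appear in \cite{Pal}, and dimension doubling is used to construct injective networks in \cite{Put}. Matzberger and Prochno \cite{MP} determine how depth amplifies noise in inversion. These results concern uniqueness or stability. We know of no earlier sharp bound on the number of preimages of a noninjective network. We use the angle recursion of Cho and Saul \cite{CS}, whose well-known asymptotics are refined in \cite{MP}, and a concentration theorem of Cocola \cite{Coc}, which builds on \cite{HV}.

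\topic{Generic projections and list decoding} Mather \cite{Mat} showed that a general linear projection of a smooth projective variety of dimension $s$ to $\mathbb P^{s+c}$ has at most $s/c+1$ points in each fibre. Beheshti and Eisenbud \cite{BE} strengthen this by a first-order deformation argument. With $s=n-1$ and $c=k-n$, Mather's number is our bound. Our two-layer upper bound should be regarded as an elementary piecewise linear analogue of his theorem, and it uses the same deformation principle. The trade-off also resembles the generalized Singleton bound for list decoding \cite{ST,BGM}. Applying a bound of this kind one layer at a time gives a list size exponential in the depth. Such bounds also do not say whether a random network has any real multiple points. These are the two issues we resolve.

\subsection{Our contributions}

\begin{itemize}
\item For generic weights and any depth and widths (Theorem \ref{thm:deep}),
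\[
\min_i k_i\ge(1+1/L)\,n\quad\Longrightarrow\quad\List(f_l)\le L .
\]
The activity level cannot be lowered, even for two layers (Theorem \ref{thm:two}).
\item For every injectively admissible architecture, $c_1\le\alpha^{(L)}\le(1+1/L)c_1$ (Theorem \ref{thm:cap}). In particular, the weak capacity is exactly the capacity for recovering \emph{all} inputs up to bounded lists.
\item For Gaussian networks with many wide hidden layers, $\alpha^{(L)}\to2+2/L$ for every $L$, while $c_1\to2$ (Theorem \ref{thm:exact} and Table \ref{tab:preview}). The factor $1+1/L$ is therefore optimal. The proof constructs exact $(L+1)$-fold collisions.
\end{itemize}

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.2}
\caption{From strong to weak injectivity}\label{tab:preview}\medskip
\begin{tabular}{||l||c|c|c|c|c||}\hline\hline
List size $L$ & $1$ & $2$ & $3$ & $4$ & $\to\infty$\\ \hline\hline
Sufficient activity per input coordinate & $2$ & $3/2$ & $4/3$ & $5/4$ & $1$\\ \hline
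Exact capacity after many wide layers & $4$ & $3$ & $8/3$ & $5/2$ & $2$\\ \hline\hline
\end{tabular}
\end{table}

\section{2-layer ReLU NN}

Two layers already display the algebra behind the upper bounds. Once the active sets of $r$ inputs are fixed, equality of their outputs on $k$ active coordinates is a linear system. For $G_1,\dots,G_r\in\R^{k\times n}$ define the \emph{collision matrix}
\[
\Psi:\R^{rn+k}\to\R^{rk},\qquad \Psi(u_1,\dots,u_r,w)=(G_ju_j-w)_{j\le r}.
\]
Its left kernel is
\[
\mathcal C=\Big\{(\lambda_1,\dots,\lambda_r)\in(\R^k)^r:\ \sum_j\lambda_j=0,\quad G_j^T\lambda_j=0\text{ for all }j\Big\}.
\]

\begin{lemma}\label{lem:alg}
\begin{enumerate}
\item[(a)] If $\mathcal C=\{0\}$, then $\dim\ker\Psi=k-r(k-n)$. If also $\ker\Psi\ne\{0\}$ and $k>n$, then $r\le\lceil n/(k-n)\rceil$.
\item[(b)] Let $\lambda\in\mathcal C\setminus\{0\}$ have minimal support $T=\{j:\lambda_j\ne0\}$. Then $|T|\ge2$. Any vectors $y_j$, $j\in T$, satisfying $\sum_{j\in T}\lambda_jy_j^T=0$ are all equal.
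\item[(c)] Suppose the entries of the $G_j$ are integer polynomials in generic weights, and let $\dot G_j$ be their derivatives in any direction of weight space. Then $\sum_j\lambda_j^T\dot G_ju_j=0$ for all $\lambda\in\mathcal C$ and $(u_1,\dots,u_r,w)\in\ker\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $\Psi$ is onto, which gives the dimension. For $k>n$ the dimension is positive exactly when $r<1+n/(k-n)$.

(b) Since $\sum_j\lambda_j=0$, we have $|T|\ge2$. Fix $j_0\in T$ and a coordinate, and let $v_j$ be that coordinate of $y_j$. The tuple $((v_j-v_{j_0})\lambda_j)_{j\in T}$, extended by zeros, belongs to $\mathcal C$ and is supported in $T\setminus\{j_0\}$. By minimality it vanishes. Hence $v_j=v_{j_0}$ on $T$.

(c) The rank of $\Psi$ is maximal, hence constant near the given weights. Along a line in weight space, a kernel vector $v$ therefore extends to a smooth curve with $\Psi(t)v(t)=0$. Differentiate at $t=0$ and multiply on the left by $\lambda^T$.
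\end{proof}

\begin{theorem}\label{thm:two}
\begin{enumerate}
\item[(a)] If the weights are generic, $f_1$ is injective and $k_2>n$, then $\List(f_2)\le\lceil n/(k_2-n)\rceil$.
\item[(b)] Let $k\ge n\ge3$, $r\ge2$ and $r(k-n)<k$. For suitable widths, there is a nonempty open set of 2-layer weights on which $k_1\ge k_2=k$ and $\List(f_2)\ge r$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The only preimage of $0$ is $0$. Let $x_1,\dots,x_r$ be distinct preimages of $y\ne0$, and let $S$ consist of $k_2$ positive coordinates of $y$. Set $G_j=A^{(2)}_{S,:}J^{(1)}(x_j)$. With the index sets frozen, its entries are integer polynomials in the weights, and $(x_1,\dots,x_r,y_S)\in\ker\Psi$.

Suppose $\mathcal C\ne\{0\}$, and take $\lambda$ and $T$ as in Lemma \ref{lem:alg}(b). Varying $A^{(2)}$ in Lemma \ref{lem:alg}(c) gives $\sum_{j\in T}\lambda_jf_1(x_j)^T=0$. So $f_1(x_j)$ is constant on $T$, contradicting injectivity. Thus $\mathcal C=\{0\}$, and Lemma \ref{lem:alg}(a) applies.

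(b) Put $x_j=(\cos(2\pi j/r),\sin(2\pi j/r),1,0,\dots,0)^T$. The linear forms positive at $x_j$ and negative at every other $x_{j'}$ make up a nonempty open set. Let the rows of $A_j\in\R^{n\times n}$ be a basis taken from this set. Let $A_0$ consist of $k$ copies each of $U$ and $-U$, where $U$ is invertible and no $Ux_j$ has a zero entry. Stack $A_0,\dots,A_r$ to form $A^{(1)}$. Let $A^{(2)}=[C_0,\dots,C_r]$ have $k$ rows and positive entries. For every unit $x$, at least $k$ entries of $A_0x$ exceed a fixed positive constant. Hence $k_1\ge k_2=k$ for these and all nearby weights.

Near $x_j$ the network is the linear map $G_j=C_0D_jA_0+C_jA_j$, where $D_j$ selects the positive entries of $A_0x_j$. Fix $C_0$ so small that $C_0D_jA_0x_j<\one$ entrywise for every $j$. As $C_j$ ranges over the positive matrices for which $G_jx_j=\one$, the matrix $G_j$ fills a nonempty open subset of the affine space $\{G:Gx_j=\one\}$.

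At some point of the product of these affine spaces, $\Psi$ is onto. Indeed, $r(k-n)\le k-1$ lets us choose linearly independent subspaces $N_1,\dots,N_r\subset\one^\perp$ of dimension $k-n$, and then take $G_j$ with range $N_j^\perp$. By nonvanishing of a minor, $\Psi$ is onto on a dense subset of the product, and so for some positive $C_1,\dots,C_r$. The kernel of a surjective matrix varies continuously. All nearby weights therefore give a kernel vector close to $(x_1,\dots,x_r,\one)$. Its first $r$ components are distinct, have the same active sets as the $x_j$, and share an output.
\end{proof}

At $k=n$, part (b) allows every $r$. Thus $n$ active neurons give no bound on the list size, while $n+1$ give the bound $n$.

\section{Multi-layer ReLU NN}

\subsection{$l$-layer list sizes}

In a deeper network, different inputs can merge at different layers. We follow a minimal element of $\mathcal C$ backwards through all of them.

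\begin{theorem}\label{thm:deep}
Assume the weights are generic.
\begin{enumerate}
\item[(a)] Let $0\le p<l$ be such that $f_p$ is injective ($p=0$ is always allowed). If $k\triangleq\min_{p<i\le l}k_i>n$, then
\[
\List(f_l)\le\Big\lceil\frac n{k-n}\Big\rceil .
\]
For $2\le r\le\lceil n/(k-n)\rceil$, the inputs whose output has at least $r$ preimages lie in finitely many subspaces of dimension at most $n-(r-1)(k-n)$.
\item[(b)] If $k_i<n$ for some $i\le l$, then there is a nonempty open set of inputs whose outputs have infinitely many preimages.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x_1,\dots,x_r$ be distinct preimages of $y\neq0$, and let $S$ consist of $k$ positive coordinates of $y$. Set $G_j=A^{(l)}_{S,:}J^{(l-1)}(x_j)$, with all index sets frozen. Then $(x_1,\dots,x_r,y_S)\in\ker\Psi$. For each $r$ there are finitely many choices of index sets, so both assertions follow from Lemma \ref{lem:alg}(a) once we show $\mathcal C=\{0\}$.

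Suppose not, and take $\lambda$ and $T$ as in Lemma \ref{lem:alg}(b). We show by downward induction that $f_i(x_j)$ is independent of $j\in T$ for $i=l,\dots,p$. This holds for $i=l$. Assume it holds for some $i>p$. The inputs indexed by $T$ then have common active sets $S_i,\dots,S_{l-1}$, so
\[
G_j=P\,A^{(i)}J^{(i-1)}(x_j)\quad(j\in T),\qquad P=A^{(l)}_{S,:}D_{S_{l-1}}A^{(l-1)}\cdots A^{(i+1)}D_{S_i},
\]
where $P=I_{S,:}$ if $i=l$. Each set in this product has at least $k$ elements. Suitable $0$--$1$ weights therefore give $P$ rank $k$, and so do generic weights. Varying $A^{(i)}$ in Lemma \ref{lem:alg}(c) yields
\[
P^T\sum_{j\in T}\lambda_jf_{i-1}(x_j)^T=0 .
\]
Since $P^T$ is injective, the sum vanishes, and Lemma \ref{lem:alg}(b) completes the induction step. At $i=p$ we obtain a contradiction, because $|T|\ge2$ and $f_p$ is injective.

(b) Take the least such $i$ and an $x\ne0$ with $|S_i(x)|<n$. Freeze the active sets of $x$, and consider the linear forms $A^{(j)}_{b,:}J^{(j-1)}(x)$ for $j\le i$ and $b\le m_j$. Any $n$ or fewer of them are linearly independent. It suffices to check this almost surely for Gaussian weights and the same frozen sets. In that case $J^{(j-1)}$ has rank $n$, so each form has a density on $\R^n$ given the preceding ones.

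Consequently at most $n-1$ of the forms vanish at $x$, and some $u$ makes all of those negative. For small $t>0$, on a neighbourhood of $x+tu$, the form indexed by $(j,b)$ is positive if $b\in S_j(x)$ and negative otherwise. By induction on $j$, the map $f_j$ agrees there with the linear map $J^{(j)}(x)$. Finally, $J^{(i)}(x)$ has rank less than $n$.
\end{proof}

The two notions of \cite{Sto2} are the endpoints of part (a). For $k\ge2n$ the network is injective. For $k\ge n+1$ the ambiguous inputs have dimension less than $n$, so almost every input is uniquely recoverable.

\subsection{Upper-bounding $\alpha^{(L)}(\alpha_1,\dots,\alpha_{l-1})$}

To pass to capacities, we compare perceptrons at different levels.

\begin{lemma}\label{lem:levels}
For any hidden architecture and $0<\kappa<\kappa'$, one has $c_\kappa\ge2\kappa$ and
\[
c_\kappa+2(\kappa'-\kappa)\le c_{\kappa'}\le(\kappa'/\kappa)\,c_\kappa .
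\]
\end{lemma}

\begin{proof}
Given the hidden layers, a fixed input activates the output neurons independently, each with probability at most $1/2$. This gives $c_\kappa\ge2\kappa$.

For the left inequality, take $\alpha'>c_{\kappa'}$ and $\alpha'-2(\kappa'-\kappa)<\alpha<\alpha'$. On the event that $k_l<\kappa n$ at output expansion $\alpha$, choose a witness $x$ and add independent neurons up to expansion $\alpha'$. With conditional probability tending to one, $x$ activates fewer than $\kappa'n$ neurons in total. The event therefore has vanishing probability, and $c_\kappa\le\alpha$.

For the right inequality, take $\alpha>c_\kappa$ and $\alpha'>\alpha\kappa'/\kappa$. On the event that $k_l<\kappa'n$ at expansion $\alpha'$, choose a witness and retain a uniformly random set of $\lceil\alpha n\rceil$ output neurons. The number of retained active neurons has mean at most $(\kappa'\alpha/\alpha'+o(1))n$ and variance $O(n)$. It is thus below $\kappa n$ with conditional probability tending to one. The retained network is Gaussian with output expansion $\alpha$, so this event also has vanishing probability, and $c_{\kappa'}\le\alpha'$.
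\end{proof}

\begin{theorem}\label{thm:cap}
Let $L\ge1$. If $f_p$ is injective whp and $\alpha_i>(1+1/L)\,c_1(\alpha_{1:i-1})$ for all $p<i\le l$, then $\List(f_l)\le L$ whp. For every injectively admissible $\alpha_{1:l-1}$,
\begin{equation}\label{eq:cap}
c_1\le\alpha^{(L)}\le c_{1+1/L}\le\min\Big\{\Big(1+\frac1L\Big)c_1,\ c_2-2+\frac2L\Big\}.
\end{equation}
In particular, $\alpha^{(L)}\to c_1$ as $L\to\infty$.
\end{theorem}

\begin{proof}
If $k\ge(1+1/L)n$, then $\lceil n/(k-n)\rceil\le L$. The first assertion and the upper bounds now follow from Theorem \ref{thm:deep}(a) and Lemma \ref{lem:levels}. By Theorem \ref{thm:deep}(b), a finite list size forces $k_l\ge n$, which gives the lower bound.
\end{proof}

For two layers and $\alpha_1=6.7004$, the lifted RDT evaluations in \cite{Sto2} give $c_1\le8.264$ and $c_2\le12.183$. Table \ref{tab:two} substitutes them into (\ref{eq:cap}). The table relies on those numerical evaluations, but none of our theorems does.

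\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.2}
\caption{2-layer list injectivity capacities; $\alpha_1=6.7004$}\label{tab:two}\medskip
\begin{tabular}{||l||c|c|c|c|c|c||}\hline\hline
$L$ & $1$ & $2$ & $3$ & $4$ & $10$ & $\to\infty$\\ \hline\hline
Upper bound on $\alpha^{(L)}$ & $12.183$ & $11.183$ & $10.850$ & $10.330$ & $9.091$ & $8.264$\\ \hline\hline
\end{tabular}
\end{table}

\section{Exact list capacities}

We now show that random networks attain these bounds. Consider a Gaussian network with $d$ \emph{wide} layers of width $m=\lceil an\rceil$, followed by $q\ge1$ layers of width $M=\lceil\alpha n\rceil$.

\begin{theorem}\label{thm:exact}
There is a polynomial $a_0$ with the following property. For $\alpha>2$ and integers $L,q\ge1$, there is a $d_0$ such that, for all $d\ge d_0$ and $a\ge a_0(d)$, whp $f_d$ is injective and
\[
\List(f_{d+q})\le L\quad\text{if }\alpha>2+\frac2L,\qquad\qquad \List(f_{d+q})\ge L+1\quad\text{if }\alpha<2+\frac2L .
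\]
Hence, if $2/(\alpha-2)$ is not an integer and $d$ is large enough, then whp
\[
\List(f_{d+q})=\Big\lceil\frac2{\alpha-2}\Big\rceil .
\]
For the hidden architecture $(a,\dots,a)$ of length $d$, one has $\alpha^{(L)}\to2+2/L$ and, for every $\kappa\ge1$, $c_\kappa\to2\kappa$ as $d\to\infty$, uniformly in $a\ge a_0(d)$.
\end{theorem}

All the upper bounds in (\ref{eq:cap}) thus become equalities in the limit. Note also that the list size does not depend on $q$.

The wide layers squeeze the unit sphere into a set of diameter $O(1/d)$, while preserving the lengths of tangent vectors and making distant tangent spaces nearly orthogonal. Pigeonholing then gives many tuples with almost equal outputs, and their tangent spaces leave enough freedom to correct the error. We carry this out in four steps.

\begin{center}
\fbox{\begin{tabular}{ll}
1) \emph{Describing the wide layers} & 2) \emph{Counting active neurons}\\
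3) \emph{Finding a transversal near collision} & 4) \emph{Making the collision exact}
\end{tabular}}
\end{center}

Multiply the first $d$ weight matrices by $\sqrt{2/m}$, which changes neither activities nor list sizes. Write $h=f_d$, $J=J^{(d)}$ and $B=A^{(d+1)}$. For a bounded set $\mathcal K\subset\R^m$, let $w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\langle\xi,v\rangle$, with $\xi$ standard normal. The Chevet--Gordon inequality and Gaussian concentration give, for $t\ge0$,
\begin{equation}\label{eq:chevet}
\Prob\Big(\sup_{v\in\mathcal K}\|Bv\|>w(\mathcal K)+(\sqrt M+t)\sup_{v\in\mathcal K}\|v\|\Big)\le e^{-t^2/2}.
\end{equation}
See \cite{Ver} for these tools and for the Dudley and Sudakov--Fernique inequalities.

\subsection{Wide layers and the upper bound}

\step{1}{Describing the wide layers} We use the following published estimate.

\begin{lemma}[Cocola]\label{lem:coc}
There is a polynomial $a_0$ such that, for $d\ge2$ and $a\ge a_0(d)$, the following holds whp. For all $i\le d$, all $x,x'$ with $y=f_{i-1}(x)$ and $y'=f_{i-1}(x')$ nonzero, and all $u,v\in f_{i-1}(\R^n)-f_{i-1}(\R^n)$,
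\begin{equation}\label{eq:wdc}
\big|\langle D_{S_i(x)}A^{(i)}u,\,D_{S_i(x')}A^{(i)}v\rangle-\langle Qu,v\rangle\big|\le d^{-4}\|u\|\|v\|,\qquad Q=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi\,\Sigma .
\end{equation}
Here $\theta$ is the angle between $y$ and $y'$. The matrix $\Sigma$ swaps $y/\|y\|$ with $y'/\|y'\|$ and vanishes on $\{y,y'\}^\perp$.
\end{lemma}

This is \cite[Definition 4.3 and Lemma 5.2]{Coc}, with equal widths and $\epsilon=d^{-4}/2$, in our normalization.

Call $x$ \emph{regular} if no preactivation in the first $d$ layers vanishes at $x$. Call a tuple of regular unit vectors \emph{$\beta$-separated} if its pairwise angles are at least $\beta$.

\begin{lemma}\label{lem:geo}
Fix $r\ge2$ and $\beta,\rho\in(0,1)$. For large $d$ and $a\ge a_0(d)$, whp the following hold.
\begin{enumerate}
\item[(a)] The map $h$ is injective and $2$-Lipschitz, and almost every $x$ is regular. For unit $x,x'$, one has $\|h(x)\|\ge1/2$ and $\|h(x)-h(x')\|\le10/d$.
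\item[(b)] For every regular unit $x$, the map $\Phi_x(u)=h(x+u)-h(x)-J(x)u$ is $2\sqrt\rho$-Lipschitz on $\{\|u\|\le\rho/d\}$.
\item[(c)] For every $\beta$-separated $(x_1,\dots,x_r)$, the Gram matrix of $h(x_j)-h(x_1)$, $2\le j\le r$, is at least $d^{-2}I$. The subspace
\[
E=\{u\in\R^n:\ J^{(i)}(x_j)u\perp f_i(x_{j'})\text{ for all }0\le i\le d\text{ and }j,j'\le r\}
\]
has codimension at most $(d+1)r^2$, and $\|\sum_jJ(x_j)u_j\|^2\ge\frac14\sum_j\|u_j\|^2$ for all $u_1,\dots,u_r\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work on the event of Lemma \ref{lem:coc}. Define $g:[0,\pi]\to[0,\pi/2]$ by
\[
\cos g(\theta)=(1-\theta/\pi)\cos\theta+(\sin\theta)/\pi .
\]
It is continuous and increasing, $0<g(\theta)<\theta$ for $\theta>0$, and $g(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Taking reciprocals shows that its iterates satisfy $i\,g^i(\theta)\to3\pi$. By monotonicity this is uniform on $[\beta,\pi]$. The map $\cos\theta\mapsto\cos g(\theta)$ has derivative $1-\theta/\pi$, so it is $1$-Lipschitz.

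Let $\theta_i$ be the angle between $f_i(x)$ and $f_i(x')$. Apply (\ref{eq:wdc}) with $u=y$ and $v=y'$, which is allowed since $f_{i-1}(0)=0$. Induction gives $\|f_i(x)\|=(1+O(d^{-3}))\|x\|$ and $\cos\theta_i=\cos g^i(\theta_0)+O(d^{-3})$. Thus, for unit $x,x'$,
\begin{equation}\label{eq:angles}
\theta_i=g^i(\theta_0)+O(d^{-3/2}),\qquad \|h(x)-h(x')\|=g^d(\theta_0)+O(d^{-3/2}).
\end{equation}
Since $3\pi<10$, the two inequalities in (a) follow. By polarization, the Gram matrix in (c) is $\frac12(3\pi/d)^2(I+\one\one^T+o(1))$ as $d\to\infty$, which is at least $d^{-2}I$.

No nonzero input is sent to zero, so Fubini's theorem shows that, almost surely, almost every input is regular. If $f_i(x)=f_i(x')\ne0$, then $D_{S_i(x)}A^{(i)}(y-y')=0$. Using (\ref{eq:wdc}) for the pair $(x,x)$ with $u=v=y-y'$ gives $y=y'$. Hence $h$ is injective.

At a regular $x$, we have $J^{(i)}(x)u=f_i(tx+u)-f_i(tx)$ for large $t$, so (\ref{eq:wdc}) applies to such vectors. It gives $\|J^{(i)}(x)u\|=(1+O(d^{-3}))\|u\|$. The Lipschitz constant of a continuous piecewise linear map on a ball is the essential supremum of the norm of its derivative. This completes (a).

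For regular $x,x'$ and unit $u,v$, (\ref{eq:wdc}) also gives
\begin{equation}\label{eq:jac}
\langle J^{(i)}(x)u,J^{(i)}(x')v\rangle=\langle QJ^{(i-1)}(x)u,J^{(i-1)}(x')v\rangle+O(d^{-4}),\qquad \|Q-I\|\le2\theta_{i-1}/\pi .
\end{equation}
If $\|x\|=1$ and $\|x'-x\|\le\rho/d$, then $\theta_0\le\pi\rho/(2d)$, and (\ref{eq:angles}) gives $\sum_{i<d}\theta_i\le\pi\rho/2+O(d^{-1/2})$. Summing (\ref{eq:jac}) with $u=v$ yields $\|J(x)-J(x')\|^2\le2\rho+O(d^{-1/2})\le4\rho$. This proves (b).

Finally, take $x=x_j$ and $x'=x_{j'}$ with $j\ne j'$, and unit $u,v\in E$. The terms in (\ref{eq:jac}) containing $\Sigma$ vanish, so
\[
|\langle J(x_j)u,J(x_{j'})v\rangle|\le\prod_{i<d}(1-\theta_i/\pi)+O(d^{-3}).
\]
The right side tends to zero as $d\to\infty$, by (\ref{eq:angles}) and $\sum_ig^i(\beta)=\infty$. Expanding $\|\sum_jJ(x_j)u_j\|^2$ completes (c).
\end{proof}

From now on we condition on wide layers satisfying Lemma \ref{lem:geo}. All estimates are uniform over such layers. Fix a unit vector $x_0$.

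\step{2}{Counting active neurons} Every input activates about half of each subsequent layer.

\begin{lemma}\label{lem:act}
Fix $\alpha,q$ and $\gamma\in(0,1)$. For large $d$, whp $k_{d+i}\ge(\frac12-\gamma)M$ for $1\le i\le q$, and for every unit $x$ at most $(\frac12+2\gamma)M$ entries of $Bh(x)$ exceed $-\gamma$.
\end{lemma}

\begin{proof}
The set $\mathcal K=\{h(x)-h(x_0):\|x\|=1\}$ has radius at most $10/d$. For $t\le1$ it has a $t$-net of size at most $(6/t)^n$. Dudley's inequality gives $w(\mathcal K)=O(\sqrt{n\log d}/d)$.

Put $z_1(x)=Bh(x)$ and $z_{i+1}(x)=M^{-1/2}A^{(d+i+1)}\max(z_i(x),0)$. The normalized square matrices here have norm at most $3$ whp. By (\ref{eq:chevet}), whp $\|z_i(x)-z_i(x_0)\|\le\eta_d\sqrt M$ for all unit $x$ and $i\le q$, where $\eta_d\to0$. So $z_i(x)$ and $z_i(x_0)$ differ by $t$ or more in at most a fraction $\eta_d^2/t^2$ of their entries.

Given the preceding layers, $z_i(x_0)$ has iid centred normal entries. By induction and the law of large numbers, their standard deviation is at least $2^{-i}$ whp. Hence whp a fraction at least $\frac12-0.4\gamma$ of them exceed $2^{-q}\gamma$. Likewise, a fraction at most $\frac12+1.6\gamma$ of the entries of $z_1(x_0)$ exceed $-2\gamma$. Take $t=2^{-q}\gamma$ and $d$ large.
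\end{proof}

If $\alpha>2+2/L$, Lemma \ref{lem:act} with small $\gamma$ gives $k_{d+i}\ge(1+1/L)n$ for $1\le i\le q$. Theorem \ref{thm:deep}(a) with $p=d$ then proves the upper bound in Theorem \ref{thm:exact}. Lemmas \ref{lem:levels} and \ref{lem:act} also give $c_\kappa\to2\kappa$.

\subsection{The matching lower bound}

Set $r=L+1$ and assume $2<\alpha<2r/(r-1)$. In particular, $n\le M\le4n$ for large $n$. Fix $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
(r-1)\big(\tfrac12+2\gamma\big)\alpha+3\gamma<r,
\end{equation}
and put $\bar k=\lfloor(\frac12+2\gamma)M\rfloor$. Inequality (\ref{eq:gamma}) says that a collision on $\bar k$ coordinates has fewer equations than unknowns, with room to spare.

\step{3}{Finding a transversal near collision} For a $\beta$-separated tuple, with $E$ as in Lemma \ref{lem:geo}(c), define
\[
G:E^r\to(\R^M)^r,\qquad G(u_1,\dots,u_r)=(BJ(x_j)u_j)_{j\le r}.
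\]
For $S\subset[M]$ with $|S|\le\bar k$, and $\mathcal I\subset[r]\times S^c$ with $|\mathcal I|\le\gamma n$, let
\[
\Lambda_{S,\mathcal I}=\Big\{\lambda\in(\R^M)^r:\ \sum_j\lambda_{j,b}=0\text{ for }b\in S,\quad\lambda_{j,b}=0\text{ for }(j,b)\in([r]\times S^c)\setminus\mathcal I\Big\}.
\]
The coordinates in $S$ correspond to the collision equations. Those in $\mathcal I$ will be used to keep the other neurons inactive. Call the tuple \emph{transversal} if
\begin{equation}\label{eq:trans}
\|G\|\le K\sqrt n\qquad\text{and}\qquad\|G^T\lambda\|\ge\tau\sqrt n\,\|\lambda\|\quad\text{for all such }S,\mathcal I\text{ and all }\lambda\in\Lambda_{S,\mathcal I}.
\end{equation}

\begin{lemma}\label{lem:trans}
There are $K\ge1$ and $\tau\in(0,1)$, depending only on $r$ and $\gamma$, such that for large $n$ each fixed $\beta$-separated tuple is transversal with probability at least $1-e^{-24rn}$.
\end{lemma}

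\begin{proof}
We use the net and small-ball method for least singular values (see \cite{RV}), with nets adapted to the sizes of the blocks $\lambda_j$. Below, $C$ denotes constants depending only on $r$.

Since $\|J(x_j)\|\le2$, (\ref{eq:chevet}) shows that the first bound in (\ref{eq:trans}) holds with $K=2(3+\sqrt{50r})$, except with probability $re^{-25rn}$. Put $N=\dim E$. By Lemma \ref{lem:geo}(c) and (\ref{eq:gamma}), for large $n$,
\begin{equation}\label{eq:dims}
n/2\le N\le n\le\bar k\le4n,\qquad rN-(r-1)\bar k-\gamma n\ge\gamma n .
\end{equation}

Divide the unit sphere of $\Lambda_{S,\mathcal I}$ into classes by requiring $s_j-\tau\le\|\lambda_j\|<s_j$, where the $s_j\le2$ are positive multiples of $\tau$. Over all $S$ and $\mathcal I$ there are at most $2^{(r+1)M}(2/\tau)^r$ classes. Fix a nonempty class and an index $j_*$ with $s_{j_*}\ge r^{-1/2}$.

The map $\lambda\mapsto((\lambda_{j,S})_{j\ne j_*},\lambda_{\mathcal I})$ is injective on $\Lambda_{S,\mathcal I}$, with inverse of norm at most $\sqrt r$. It sends the class into a product of balls of radii $s_j$, $j\ne j_*$, each of dimension at most $\bar k$, and a unit ball of dimension at most $\gamma n$. The class therefore contains a $\tau$-net of size at most
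\begin{equation}\label{eq:net}
C^n\tau^{-\gamma n}\prod_{j\ne j_*}(s_j/\tau)^{\bar k}.
\end{equation}

For a fixed $\lambda$, the vector $G^T\lambda\in E^r$ is centred Gaussian. By Lemma \ref{lem:geo}(c),
\[
\operatorname{Var}\langle G^T\lambda,u\rangle=\sum_{b=1}^M\Big\|\sum_j\lambda_{j,b}J(x_j)u_j\Big\|^2\ge\frac14\sum_j\|\lambda_j\|^2\|u_j\|^2 .
\]
If $s_j\ge2\tau$, then $\|\lambda_j\|\ge s_j/2$. The joint density of the corresponding blocks of $G^T\lambda$ is thus at most $\prod_{j:s_j\ge2\tau}(2/s_j)^N$. A ball of radius $(K+1)\tau\sqrt n$ in $E$ has volume at most $(C\tau)^N$. Since the remaining blocks have $s_j=\tau$, we get
\begin{equation}\label{eq:ball}
\Prob\big(\|G^T\lambda\|\le(K+1)\tau\sqrt n\big)\le C^n\prod_{j=1}^r(\tau/s_j)^N .
\end{equation}
By (\ref{eq:dims}), the product of (\ref{eq:net}) and (\ref{eq:ball}) is at most $C^n\tau^{rN-(r-1)\bar k-\gamma n}\le(C\tau^\gamma)^n$.

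If $\|G\|\le K\sqrt n$ and the second bound in (\ref{eq:trans}) fails, then the event in (\ref{eq:ball}) occurs at some net point. Sum over the classes and choose $\tau$ small.
\end{proof}

Because $\tau$ does not depend on $\beta$, $\rho$ or $d$, we can now choose these parameters. Put
\[
\delta=\rho^2,\qquad\beta=(\delta/161)^{4r},\qquad t=\sqrt{2\log(1/\beta)},\qquad R=\rho/d .
\]
Since $t=O(\sqrt{\log(1/\rho)})$ as $\rho\to0$, we can fix $\rho\in(0,1)$ so that
\begin{equation}\label{eq:rho}
\sqrt r\,\big(\rho+2\sqrt\rho\,(3+t)\big)\le\tau .
\end{equation}
Then let $d$ be large enough for Lemmas \ref{lem:geo} and \ref{lem:act}, and for
\begin{equation}\label{eq:R}
(K+1)R\le\gamma^{3/2},\qquad R<\sin(\beta/2).
\end{equation}

\begin{lemma}\label{lem:near}
Whp there is a $\beta$-separated transversal tuple such that, for every $j$,
\begin{align}
\|B(h(x_j)-h(x_1))\|&\le\delta\sqrt n/d=\rho R\sqrt n,\label{eq:close}\\
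\sup_{\|u\|\le R}\|B\Phi_{x_j}(u)\|&\le2\sqrt\rho\,(3+t)R\sqrt n .\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform probability measure on the unit sphere. Call a tuple \emph{close} if it satisfies (\ref{eq:close}).

For each unit $x$, the point $Bh(x)$ lies within $40\sqrt n/d$ of $Bh(x_0)$ with probability $1-o(1)$, uniformly in $x$. By Markov's inequality, whp this holds on a set of $\nu$-measure at least $1/2$. That ball can be partitioned into at most $(161/\delta)^M$ cells of diameter at most $\delta\sqrt n/d$. A tuple whose images lie in one cell is close. H\"older's inequality therefore shows that, whp, the close tuples have $\nu^{\otimes r}$-measure at least
\[
p_0\triangleq2^{-r}(\delta/161)^{(r-1)M}.
\]
We show that the close tuples lacking one of the other properties have expected measure $o(p_0)$. Markov's inequality then proves the lemma. Note that $\beta^n=o(p_0)$, since $M\le4n$.

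\emph{Separation.} A spherical cap of angle $\beta$ has measure at most $\beta^{n-1}$. So the tuples that are not $\beta$-separated have measure at most $r^2\beta^{n-1}$.

\emph{Linearization error.} Fix a regular unit $x$. By Lemma \ref{lem:geo}(b), the set $\{\Phi_x(u):\|u\|\le R\}$ has radius at most $2\sqrt\rho R$. By Sudakov--Fernique, its Gaussian width is at most $2\sqrt\rho R\sqrt n$. Hence (\ref{eq:chevet}) bounds the probability that (\ref{eq:flat}) fails at $x$ by $e^{-t^2n/2}=\beta^n$. The tuples violating (\ref{eq:flat}) have expected measure at most $r\beta^n$.

\emph{Transversality.} Fix a $\beta$-separated tuple. By the Gram bound in Lemma \ref{lem:geo}(c), the vector $(B(h(x_j)-h(x_1)))_{j\ge2}$ has density at most $(d/\sqrt{2\pi})^{(r-1)M}$. A ball of radius $\delta\sqrt n/d$ in $\R^M$ has volume at most $(\sqrt{2\pi e}\,\delta/d)^M$. The tuple is therefore close with probability at most $(2\delta)^{(r-1)M}$.

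Closeness depends only on the restriction of $B$ to the span of the $h(x_j)$. Transversality depends only on its restriction to $\sum_jJ(x_j)E$. These subspaces are orthogonal by the definition of $E$, so the two events are independent. By Lemma \ref{lem:trans}, the tuple is close and not transversal with probability at most
\[
(2\delta)^{(r-1)M}e^{-24rn}\le2^r\,322^{4(r-1)n}e^{-24rn}\,p_0=o(p_0),
\]
because $4\log322<24$. Integrating over tuples completes the proof.
\end{proof}

\step{4}{Making the collision exact} Take a tuple from Lemma \ref{lem:near}. Put $\bar z=Bh(x_1)$ and $S=\{b:\bar z_b>-\gamma\}$. By Lemma \ref{lem:act}, whp $|S|\le\bar k$. Let $\mathcal U$ be the closed ball of radius $R$ in $E^r$, and let
\[
\mathcal D=\big\{z\in(\R^M)^r:\ z_{1,b}=\dots=z_{r,b}\text{ for }b\in S,\quad|z_{j,b}|\le\gamma\text{ for }b\notin S,\ j\le r\big\}.
\]
For $z\in\mathcal D$, the vectors $\bar z+z_j$ agree on $S$ and are nonpositive elsewhere. They thus have the same positive part.

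\begin{lemma}\label{lem:convex}
The set $\mathcal D+G\mathcal U$ contains the closed ball of radius $\tau R\sqrt n$ about the origin.
\end{lemma}

\begin{proof}
The set is closed and convex, so it suffices to bound its support function below by $\tau R\sqrt n$ at every unit $\lambda$. The support function is infinite unless $\sum_j\lambda_{j,b}=0$ for all $b\in S$. In that case it equals $R\|G^T\lambda\|+\gamma\mu$, where $\mu=\sum_j\sum_{b\notin S}|\lambda_{j,b}|$.

Let $\mathcal I$ consist of the pairs $(j,b)$ with $b\notin S$ and $|\lambda_{j,b}|>\mu/(\gamma n)$. Then $|\mathcal I|\le\gamma n$. Write $\lambda=\lambda'+\lambda''$, where $\lambda''$ is the part of $\lambda$ on $([r]\times S^c)\setminus\mathcal I$. We have $\lambda'\in\Lambda_{S,\mathcal I}$ and $\|\lambda''\|^2\le\mu^2/(\gamma n)$. By (\ref{eq:trans}) and (\ref{eq:R}),
\[
R\|G^T\lambda\|\ge R\sqrt n\,\big(\tau-(K+1)\|\lambda''\|\big)\ge\tau R\sqrt n-\gamma\mu .\qedhere
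\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:exact}]
For $u\in\mathcal U$,
\[
Bh(x_j+u_j)=\bar z+(Gu)_j+e_j(u),\qquad e_j(u)=B(h(x_j)-h(x_1))+B\Phi_{x_j}(u_j).
\]
The map $e=(e_1,\dots,e_r)$ is continuous. By (\ref{eq:rho}), (\ref{eq:close}) and (\ref{eq:flat}), $\|e(u)\|\le\tau R\sqrt n$. Lemma \ref{lem:convex} and the symmetry of $\mathcal U$ show that
\[
\Gamma(u)=\{u'\in\mathcal U:\ Gu'+e(u)\in\mathcal D\}
\]
is nonempty. The correspondence $\Gamma$ has convex values and a closed graph, so Kakutani's fixed point theorem gives a $u\in\Gamma(u)$.

For this $u$, the vectors $Bh(x_j+u_j)$ have the same positive part. The inputs $x_j+u_j$ are distinct, since $\|x_j-x_{j'}\|\ge2\sin(\beta/2)>2R$. Hence $\List(f_{d+1})\ge r=L+1$. Later layers cannot separate these inputs, which proves the lower bound for every $q$. The formula for the list size follows by combining the two bounds. The limit of $\alpha^{(L)}$ follows by applying them with $q=1$ on either side of $2+2/L$.
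\end{proof}

\section{Conclusion}

The weak and strong capacities of \cite{Sto2} are the two ends of a sequence indexed by list size. An activity of $(1+1/L)n$ in every layer limits each output of a generic network to $L$ preimages, at any depth. This bounds every list capacity in terms of the weak capacity. For Gaussian networks with many wide hidden layers the bounds are asymptotically exact, with transitions at $4,3,8/3,5/2,\dots$

Our Gaussian lower bound needs both depth and width. At a fixed small depth, including the two-layer architecture of Table \ref{tab:two}, we have only (\ref{eq:cap}), and we do not know whether the capacities $\alpha^{(L)}$ are all distinct there. It also remains open whether the lists can be computed efficiently near capacity, and how they behave under noise.

\end{document}
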